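# At large in-degree, the second critical coupling of sparse inhibition-dominated threshold-linear networks equals one

Claude

*Autonomous unpublished manuscript*

## Abstract

Random networks of excitatory and inhibitory threshold-linear units lose their stable fixed point at a first critical coupling $J_C$. According to Gaussian dynamical mean field (DMF) theory, the resulting fluctuating state disappears at a second coupling $J_D$, where its amplitude diverges. Here we determine $J_D$ without the Gaussian approximation, in networks of infinite size and large, fixed in-degree $C$. By a fluctuating state we mean a stationary solution of the exact mean field equation whose mean rate is finite and whose currents, like those of DMF theory, have an unbounded upper tail. If the excitatory weight $J$ exceeds one, no such state exists, however strong the inhibition. The mean rate is then unbounded in time for all non-degenerate i.i.d. initial currents of finite variance. If inhibition dominates, a fluctuating state exists whenever $K_0J_C\le J\le1$, where $K_0$ depends only on the excitatory fraction and the relative strength of inhibition. Hence $J_D=1$ for all sufficiently large $C$, whereas the DMF value grows as $\log C$. For networks with white noise, large $C$ and initial currents near the noise-driven equilibrium, we also prove that the mean rate stays bounded for all time when $J_C\le J\le1$.

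## Author Summary

How strong can synapses become before inhibition fails to contain the activity of a circuit? The usual answer treats the input to each neuron as Gaussian and asks when its variance diverges. We study an infinitely large model network without this approximation. When inhibition dominates and each unit has sufficiently many inputs, stationary fluctuating activity exists up to the point at which a single excitatory synapse amplifies a slow signal. Beyond that point, rare large events grow along excitatory chains, and no amount of inhibition stops them. The Gaussian description misses this limit, even though the inputs are almost Gaussian when it is reached.

## Introduction

Randomly connected rate units can generate irregular activity without external fluctuations [1]. The dynamical mean field description of this phenomenon has been extended to networks with positive rates and separate excitatory and inhibitory populations [2, 3]. If rates do not saturate, such networks can also diverge, and locating that divergence is part of determining their phase diagram [2, 4, 5].

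Mastrogiuseppe and Ostojic [4] studied this problem in a sparse network in which all units have the same in-degree. They identified a second critical coupling $J_D$, above which the DMF equations have no stationary fluctuating solution. They observed that the range of couplings stabilized by inhibition depends only weakly on the in-degree. They also expected $J_D$ to increase with inhibition and to diverge for purely inhibitory networks.

DMF theory replaces the recurrent input by a Gaussian process. As stressed in [4], this is an approximation at fixed in-degree. The usual argument for it takes the weights to be of order $1/\sqrt C$, but $J_D$ is not on that scale. An exact mean field equation for sparse directed networks is available and has been studied numerically [6, 7]. To our knowledge, its second critical coupling has not been investigated. In particular, it was not known whether the Gaussian value becomes correct as the in-degree grows.

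Here we show that it does not. We first prove that the exact equation has no fluctuating state above $J=1$, as soon as each unit has one excitatory input. We then construct fluctuating states of the noiseless, inhibition-dominated network up to and including $J=1$, at large in-degree. Finally, in the presence of noise and for a specified class of initial conditions, we show that the same value separates bounded from unbounded dynamics.

## Results

We consider the network of [4] with no upper bound on the rates:

$$
dx_i=\Big(-x_i+\sum_{j=1}^N J_{ij}\phi(x_j)\Big)dt+\sqrt{2\Delta_{ext}}\,dB_i,\qquad \phi(x)=(x+\gamma)_+,\quad\gamma>0 .
$$

Each unit independently chooses, uniformly at random, $C_E=fC$ excitatory and $C_I=(1-f)C$ inhibitory presynaptic units. Their weights are $J>0$ and $-gJ\le0$ respectively. Both populations have size proportional to $N$. The $B_i$ are independent Brownian motions, and $\Delta_{ext}=0$ is the noiseless case. The initial currents are i.i.d. with finite variance, and independent of the connectivity and the noise.

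We list the weights onto a unit as $w_1,\dots,w_C$, the excitatory ones first, and set

$$
\beta=-\sum_jw_j=J(gC_I-C_E),\qquad V=\sum_jw_j^2=J^2(C_E+g^2C_I).
$$

The network is *inhibition-dominated* if $0<f<1$ and $g>f/(1-f)$. In that case $V=\kappa J\beta$, where

$$
\kappa=\frac{C_E+g^2C_I}{gC_I-C_E}
$$

depends only on $f$ and $g$. The homogeneous fixed point has rate $\gamma/(1+\beta)$, and the first critical coupling is $J_C=(C_E+g^2C_I)^{-1/2}$ [4]. Thus $V=(J/J_C)^2$.

### The second critical coupling beyond the Gaussian approximation

**Exact mean field description.** As $N\to\infty$ at fixed $C$, a typical unit obeys

$$
x(t)=\xi(t)+\sum_{j=1}^Cw_jz_j(t),\qquad z(t)=\int_0^te^{-(t-s)}\phi(x(s))\,ds. \tag{1}
$$

Here $\xi(t)=e^{-t}x(0)+\sqrt{2\Delta_{ext}}\int_0^te^{-(t-s)}dB(s)$. The $z_j$ are independent copies of the filtered rate $z$, and are independent of $\xi$. The population rate converges to $r(t)=\mathbb E\phi(x(t))$ (see *Methods*).

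A *stationary solution* of the noiseless network is a stationary process on $\mathbb R$ with continuous paths such that

$$
x(t)=\sum_{j=1}^Cw_jz_j(t),\qquad z(t)=\int_{-\infty}^te^{-(t-s)}\phi(x(s))\,ds, \tag{2}
$$

where the $z_j$ are again independent copies of $z$. We call it a *fluctuating state* if its mean rate $r$ is finite and $x(0)$ is not almost surely bounded above. The second condition excludes the fixed point, and it holds for any Gaussian current of positive variance.

Following [4], but using Eq. (2) in place of its Gaussian approximation, we define

$$
J_D=\sup\{J:\text{ a fluctuating state exists}\}.
$$

**Run-away activity above unit coupling.** The first result requires neither large in-degree nor any condition on the inhibition.

**Theorem 1.** *Let $C_E\ge1$, $C_I\ge0$, $g\ge0$ and $J>1$.*

*(a) Suppose that $\Delta_{ext}>0$, or that $x(0)$ is not almost surely constant. Then $\int_0^\infty e^{-\lambda t}r(t)\,dt=\infty$ for every $0<\lambda<J-1$. In particular,*
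$$\limsup_{t\to\infty}t^{-1}\log r(t)\ge J-1 .$$

*(b) No fluctuating state exists.*

In a purely inhibitory network $x\le\xi$, so the mean rate is bounded at every coupling. One excitatory input per unit is enough to bring the threshold down to at most one. In particular, $J_D$ diverges neither as $g\to\infty$ nor as $f\to0$.

**Fluctuating activity up to unit coupling.** Our main result shows that this bound is attained.

**Theorem 2.** *Fix $f$ and $g$ so that inhibition dominates. There is a constant $K_0=K_0(f,g)>1$ such that the noiseless network has a fluctuating state whenever*
$$K_0J_C\le J\le1 .$$
*Consequently $J_D=1$ for every $C$ large enough that $K_0J_C\le1$.*

*Let $k=\sqrt{2\log V}$. The state can be chosen so that its mean rate $r$ and its current autocovariance $\Delta(\tau)$ satisfy*
$$
r=\frac\gamma\beta\big(1+O(k^{-1/2})\big),\qquad \Delta(0)=O(\gamma^2k^{-3}),\qquad \sup_\tau\Big|\frac{\Delta(\tau)}{\Delta(0)}-e^{-|\tau|}\Big|=O(k^{-3/2}).
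$$
*A unit is active with probability $O(k^{10}/V)$. The distribution function of the standardized current is uniformly within $O(k^{-2})$ of the Gaussian one. The implied constants depend only on $f$ and $g$.*

The amplitude of these states does not diverge as $J$ approaches $J_D$. At $J=1$ and large $C$, their mean rate is close to that of the fixed point and their currents are almost Gaussian.

Informally, the two theorems reflect two kinds of events. Inhibition holds the mean current about $k$ standard deviations below threshold. Ordinary threshold crossings are therefore brief, and they transmit little through the leak even when $J$ is of order one. A very large excursion lasts much longer. It passes through an excitatory synapse with gain close to $J$, and the inhibition received by the target is typically of ordinary size. Such excursions shrink along a chain when $J\le1$ and can grow when $J>1$.

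**The effect of noise.** With noise we can also control the time evolution. Let $Z$ be a standard Gaussian variable, and let $\mu_*$ be the unique solution of

$$
\mu_*=-\beta\,\mathbb E\phi\big(\mu_*+\sqrt{\Delta_{ext}}\,Z\big).
$$

This is the equilibrium mean current obtained when the recurrent input is replaced by its average.

**Theorem 3.** *Fix $f$ and $g$ so that inhibition dominates, and fix $\gamma>0$, $\Delta_{ext}>0$ and $A\ge0$. Let $x(0)=\mu_*+\sqrt{\Delta_{ext}}\,Z+\zeta$, where $\zeta$ is independent of $Z$ and $|\zeta|\le A$. For all sufficiently large $C$ and all $J\ge J_C$,*
$$\sup_{t\ge0}r(t)<\infty\quad\Longleftrightarrow\quad J\le1 .$$
*As $C\to\infty$, uniformly in $t\ge0$ and $J\in[J_C,1]$, we have $r(t)\le\beta^{-1+o(1)}$, and the variance of $\sum_jw_jz_j(t)$ is $O((\log C)^{-3/4})$.*

### Comparing the exact and Gaussian thresholds

Write $M_n(\ell)=\mathbb E(Z-\ell)_+^n$. The Gaussian divergence point $J_D^{DMF}$ of [4] solves

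$$
\ell=\beta M_1(\ell),\qquad V\,\Sigma(\ell)=\tfrac12,\qquad \Sigma=\tfrac14M_4-\tfrac14M_2^2-M_1^2, \tag{3}
$$

where $-\ell$ is the limiting ratio of the mean current to its standard deviation.

**Proposition 4.** *Fix $f$ and $g$ so that inhibition dominates. As $C\to\infty$, the solutions of Eq. (3) satisfy $J_D^{DMF}\sim(\log C)/(6\kappa)$.*

Together with Theorem 2, this gives $J_D^{DMF}/J_D\to\infty$.

## Discussion

We determined the second critical coupling of sparse, inhibition-dominated threshold-linear networks at large in-degree. It is the coupling at which one excitatory synapse has unit gain. The excitatory fraction and the strength of inhibition affect how large the in-degree must be, but they do not affect the value.

### Relation to previous works

The model and the notion of $J_D$ come from [4], which is the closest earlier work. A Gaussian criterion for divergence was given before in [2]. We borrow from that paper the use of homogeneity to separate the shape of the fluctuations from their amplitude. Recently, [5] computed the Gaussian threshold for dense rectified networks with constrained row sums. These criteria involve only the first two moments of the connectivity, so they cannot detect the size of an individual synapse.

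Eq. (1) is a case of the path-probability equation of [6, 7]. General limit theorems for sparse networks are proved in [8]. Our contribution is the analysis of the stationary and long-time behaviour of this equation.

Balanced activity with strong synapses has been described for broadly distributed weights [9], where it is also sparse, and for conductance-based neurons [10]. The idea that individual strong synapses can carry activity through a network appears in [11, 12]. The proofs use Cramér's change of measure, stratified sampling and a fixed point theorem, all of which are classical.

### Limits of the analysis

All statements concern the limit $N\to\infty$, taken first. We do not estimate how long a finite network takes to produce a run-away event.

The required in-degree may be very large. For the parameters $f=0.8$, $g=5$ of [4] one has $\kappa=29$, and the expression in Proposition 4 reaches one only at $\log C\approx174$. Theorem 2 therefore does not conflict with the simulations at $C=100$ reported there. Theorem 1 holds at every in-degree. For instance, at $C_E=10$, $C_I=90$ and $g=1/2$ it gives $J_D\le1$, while a numerical evaluation of Eq. (3) gives about $1.5$.

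In the noiseless network we prove that fluctuating states exist, but not that they are unique or attracting. The interval $J_C<J<K_0J_C$ is not covered. For $J>1$ we do not exclude non-constant stationary solutions with bounded currents, although Theorem 1(a) shows that the mean rate is unbounded from every non-degenerate i.i.d. initial condition.

## Methods

We use two standard results.

- **Berry–Esseen inequality** [13]. Let $X_j$ be independent and centred, with total variance $\sigma^2$. The distribution function of $\sigma^{-1}\sum X_j$ differs from the standard Gaussian one by at most an absolute constant times $\sigma^{-3}\sum\mathbb E|X_j|^3$.
- **Schauder–Tychonoff theorem** [14]. A continuous map of a nonempty compact convex subset of a locally convex Hausdorff space into itself has a fixed point.

### The limit of infinite size

Consider any directed graph with the prescribed in-degrees, and let $vj$ be the $j$-th input of the vertex $v$. Set $x_v^0=\xi_v$ and

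$$
x_v^{n+1}(t)=\xi_v(t)+\sum_jw_j\int_0^te^{-(t-s)}\phi(x^n_{vj}(s))\,ds .
$$

Let $\|\cdot\|$ be the $L^2$ norm or the sub-Gaussian Orlicz norm. Put $L=\sum|w_j|$ and $b=\sup_{v,\,t\le T}\|\phi(\xi_v(t))\|$. Since $\phi$ is 1-Lipschitz, induction gives $\|x_v^{n+1}(t)-x_v^n(t)\|\le b(Lt)^{n+1}/(n+1)!$. When $b<\infty$, the iterates therefore converge to a solution, with

$$
\sup_{v,\,t\le T}\|x_v(t)-x_v^n(t)\|\le b\sum_{l>n}\frac{(LT)^l}{l!}. \tag{4}
$$

The same induction gives uniqueness among solutions whose norms are bounded uniformly in $v$ and locally in $t$. On the infinite tree, the solution at the root satisfies Eq. (1).

The iterate $x_v^n$ depends only on the first $n$ generations upstream of $v$. For two given units of the random network, these generations form disjoint trees with probability tending to one. Hence the population average of $\phi(x_i^n(t))$ converges in $L^2$ to its mean on the tree. Eq. (4) then gives $N^{-1}\sum_i\phi(x_i(t))\to r(t)$ in $L^2$.

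### Run-away activity: proof of Theorem 1

**Lemma 5.** *Let $Y$ be integrable, and suppose that $Y\ge\alpha Y_1+U$. Here $\alpha>1$, $Y_1$ has the law of $Y$, and $U$ is integrable and independent of $Y_1$. Then $Y$ is almost surely bounded above.*

*Proof.* Choose $v$ with $(\alpha-1)v\ge-\mathbb EU$. By Jensen's inequality,
$$\mathbb E(Y-v)_+\ge\mathbb E(\alpha Y_1+\mathbb EU-v)_+\ge\alpha\,\mathbb E(Y-v)_+ .$$
Thus $\mathbb E(Y-v)_+=0$. ∎

**Time-dependent solutions.** Let $0<\lambda<J-1$, and suppose that $Y=\int_0^\infty e^{-\lambda t}\phi(x(t))\,dt$ is integrable. We have $\phi(x)\ge x$ and $\int_0^\infty e^{-\lambda t}z(t)\,dt=Y/(1+\lambda)$. Eq. (1) therefore gives

$$
Y\ge\frac J{1+\lambda}Y_1+U,\qquad U=\int_0^\infty e^{-\lambda t}\Big(\xi(t)+\sum_{j\ge2}w_jz_j(t)\Big)dt .
$$

By Lemma 5, $Y$ is bounded. If $\Delta_{ext}>0$, the right-hand side is the sum of a non-degenerate Gaussian variable and an independent variable, which is a contradiction.

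If $\Delta_{ext}=0$, choose $p_0>q_0$ in the support of $x(0)+\gamma$. On the tree, assign $x_v(0)+\gamma=p_0$ to the vertices joined to the root through an even number of inhibitory synapses, and $q_0$ to the others. The two values then evolve according to

$$
\dot p=\gamma-p+JC_Ep_+-gJC_Iq_+,\qquad \dot q=\gamma-q+JC_Eq_+-gJC_Ip_+ .
$$

The diagonal is invariant, so $p>q$ at all times. Whenever $p\le0$ we have $\dot p\ge\gamma$, so $p>0$ from some time on. From then on $D=p-q_+$ is positive, and almost everywhere

$$
\dot D=\begin{cases}(JC_E+gJC_I-1)D,&q>0,\\ (JC_E-1)D+\gamma,&q\le0.\end{cases}
$$

Thus $p\ge D$ grows at least as fast as $e^{(J-1)t}$, and $\int_0^Te^{-\lambda t}p_+\,dt\to\infty$ as $T\to\infty$.

Fix $T$. With positive probability, all initial currents in the first $n$ generations lie within $\varepsilon\le1$ of the assigned values. On this event, the $n$-th iterate at the root is within $\varepsilon e^{LT}$ of that of the assigned configuration. Eq. (4) also holds conditionally on this event, with $b$ bounded independently of $n$ and $\varepsilon$.

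For large $n$ and small $\varepsilon$, the conditional mean of $Y$ is therefore at least $\int_0^Te^{-\lambda t}p_+\,dt-1$. Since $T$ is arbitrary, $Y$ is unbounded. This contradiction proves (a).

**Stationary solutions.** Consider a stationary solution with $r<\infty$. For $0<\lambda\le1$, put $Y=\int_{\mathbb R}e^{-\lambda|t|}\phi(x(t))\,dt$. Then $Y$ is integrable and $Y\ge z(0)$. The triangle inequality gives $\int e^{-\lambda|t|}z(t)\,dt\ge Y/(1+\lambda)$, so Eq. (2) implies

$$
Y\ge\frac J{1+\lambda}\sum_{j\le C_E}Y_j-W,\qquad \mathbb EW=\frac{2gJC_Ir}{\lambda}. \tag{5}
$$

Here $W$ is the integrated inhibitory input, which is independent of these $Y_j$. For $\lambda<J-1$, Lemma 5 shows that $Y$ is bounded. Hence $z(0)$ is bounded and $x(0)$ is bounded above. This proves (b). ∎

### Two convexity inequalities

**Exponential moments.** Let $\Psi(v)=e^v-1-v$. For $v\ge0$ and $w\le1$ we have $\Psi(wv)\le w^2\Psi(v)$. This follows from the power series if $w\ge0$, and from $\Psi(wv)\le w^2v^2/2$ if $w<0$.

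Let $z_j$ be independent copies of a nonnegative variable $z$, and let $R=\sum_jw_j(z_j-\mathbb Ez)$. For $J\le1$ and $\lambda\ge0$, the bound $\log a\le a-1$ gives

$$
\log\mathbb Ee^{\lambda R}\le\sum_j\mathbb E\Psi(\lambda w_jz)\le V\,\mathbb E\Psi(\lambda z). \tag{6}
$$

**Sampling at separated times.** For an integer $m$ and $0<u<1$, set $t_i=\log((i-u)/m)$, $1\le i\le m$. Then $|t_i-t_l|\ge|i-l|/m$, and for every measurable $y\ge0$,

$$
\int_{-\infty}^0e^ty(t)\,dt=\int_0^1\frac1m\sum_{i=1}^my(t_i)\,du. \tag{7}
$$

For $S\subset\{1,\dots,m\}$, write $\bar X_S$ for the average of $X(t_i)$ over $i\in S$. Let $F\ge0$ be convex on $[0,\infty)$, with $F(0)=0$. Then

$$
F\Big(\int_{-\infty}^0e^tX(t)_+\,dt\Big)\le\int_0^1\sum_{S\ne\emptyset}F\Big(\frac{|S|}m(\bar X_S)_+\Big)du. \tag{8}
$$

Indeed, Jensen's inequality applied to Eq. (7) bounds the left-hand side using only the term $S=\{i:X(t_i)>0\}$. We will also use that, for $|S|=n\ge2$,

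$$
\frac1{n^2}\sum_{i,l\in S}|i-l|\ge\frac{n^2-1}{3n}\ge\frac n4. \tag{9}
$$

### Construction of the fluctuating state: proof of Theorem 2

We solve Eq. (2) at a normalized amplitude, leaving the threshold free, and rescale at the end. Set

$$
\omega=\frac{C_E}{C_E+g^2C_I},\qquad\delta=\frac{\sqrt\omega}{32},\qquad m=\lceil k^{3/2}\rceil,\qquad\theta=(1+\delta)k,\qquad\theta_1=(1+\delta/2)k,
$$

and $\Psi_3(v)=\Psi(v)-v^2/2$. The positive constants $c$ and $K$ depend only on $f$ and $g$, and may change from line to line. All inequalities are asserted for sufficiently large $k$, which fixes $K_0$. A process written without an argument is evaluated at time $0$.

**The map.** Let $\mathcal K$ be the set of laws of stationary, continuous, nonnegative processes $z$ on $\mathbb R$ such that, for all $\tau$:

- (i) $V\,\mathbb Ez^2=1$;
- (ii) $V\,\mathbb Ez(0)z(\tau)\le e^{-|\tau|}+1/(2m)$;
- (iii) $V\,\mathbb E\Psi_3(\theta z)\le k$;
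- (iv) $V\,\mathbb E\big[(z(\tau)-z(0))^2e^{\theta_1z(0)}\big]\le k^9\tau^2$.

Applying (ii) to the second moment of a long time average gives

$$
V(\mathbb Ez)^2\le1/(2m). \tag{10}
$$

Given a law in $\mathcal K$, independent copies $z_j$ and a threshold $h$, define

$$
R(t)=\sum_jw_j(z_j(t)-\mathbb Ez),\qquad y(t)=(R(t)-h)_+,\qquad\hat z(t)=\int_{-\infty}^te^{-(t-t')}y(t')\,dt' .
$$

Then

$$
\mathbb E\hat z(0)\hat z(\tau)=\frac12\int_{\mathbb R}e^{-|\tau-t|}\,\mathbb Ey(0)y(t)\,dt. \tag{11}
$$

As a function of $h$, $\mathbb E\hat z^2$ is continuous, and it is strictly decreasing wherever it is positive. We will show that $V\mathbb E\hat z^2=1$ has a solution $h$, which is then unique, and that for this $h$ the law of $\hat z$ belongs to $\mathcal K$.

**Cumulants of the input.** Let $\Lambda(s)=\log\mathbb Ee^{sR}$. Since $V=e^{k^2/2}$ and $-g\le w_j\le1$, conditions (i) and (iii) give

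$$
\tfrac12\le\mathbb Ee^{sw_jz}\le2\qquad(0\le s\le\theta). \tag{12}
$$

We have $(kz)^3e^{\theta_1z}\le K\Psi_3(\theta z)$ and $e^{\theta_1z}\le1+\theta_1ze^{\theta_1z}$. Therefore

$$
V\,\mathbb Ez^3e^{\theta_1z}\le Kk^{-2},\qquad V\,\mathbb Ez^2e^{\theta_1z}\le2. \tag{13}
$$

Write $\mathbb E_s$ for the expectation tilted by $e^{sR(0)-\Lambda(s)}$. The $z_j$ remain independent under this tilt. By Eqs. (12) and (13),

$$
\sum_j\mathbb E_s\big|w_j(z_j-\mathbb E_sz_j)\big|^3\le Kk^{-2}\qquad(0\le s\le\theta_1). \tag{14}
$$

In particular $|\Lambda'''|\le Kk^{-2}$ on this interval. Eq. (10) gives $\Lambda''(0)=1-O(1/m)$. Integrating, we find on $[0,\theta_1]$ that

$$
\Lambda''(s)=1+O(1/k),\qquad\Lambda'(s)=s+O(1),\qquad\Lambda(s)=s^2/2+O(k).
$$

At the larger exponent $\theta$, Eq. (6) together with (i) and (iii) gives

$$
\Lambda(\theta)\le\theta^2/2+k. \tag{15}
$$

**Position of the threshold.** For $|s-k|\le\delta k/4$, take $h=\Lambda'(s)$ and put

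$$
P=e^{\Lambda(s)-sh}=e^{-s^2/2+O(k)} .
$$

For every nonnegative random variable $X$ we have $\mathbb EX=P\,\mathbb E_s[Xe^{-s(R-h)}]$. Consequently

$$
\mathbb E[e^{sy};\,y>0]\le P,\qquad\mathbb E(ky)^p\le K_pP\quad(p\ge1). \tag{16}
$$

Under the tilt, $R-h$ is centred and has variance $1+O(1/k)$. By Eq. (14) and the Berry–Esseen inequality, it lies in $(1/k,2/k]$ with tilted probability at least $c/k$. Thus $\Pr(y\ge1/k)\ge cP/k$, and

$$
\mathbb Ey\ge cPk^{-2},\qquad\mathbb Ey^2\ge cPk^{-3}. \tag{17}
$$

We next bound the duration of threshold crossings from below. The increment $z(\tau)-z(0)$ has mean zero, and $|e^{sw_jz}-1|\le s|w_j|ze^{\theta_1z}$. Using Eqs. (12) and (13), condition (iv) and the Cauchy–Schwarz inequality,

$$
\big|\mathbb E_s(R(\tau)-R(0))\big|\le2sV\,\mathbb E\big[|z(\tau)-z(0)|\,z(0)e^{\theta_1z(0)}\big]\le Kk^{11/2}|\tau| .
$$

The tilted variance of $R(\tau)-R(0)$ is at most $2k^9\tau^2$. Hence

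$$
\mathbb E\big[(R(\tau)-R(0))^2;\,R(0)>h\big]\le KPk^{11}\tau^2 .
$$

By stationarity, the same bound holds on the event $R(\tau)>h$. So $\mathbb E(y(\tau)-y(0))^2\le KPk^{11}\tau^2$.

With Eq. (17), this gives $\mathbb Ey(0)y(\tau)\ge cPk^{-3}$ for $|\tau|\le ck^{-7}$. Eqs. (11) and (16) now yield

$$
cPk^{-10}\le\mathbb E\hat z^2\le P .
$$

It follows that $V\mathbb E\hat z^2>1$ at $s=(1-\delta/4)k$ and that $V\mathbb E\hat z^2<1$ at $s=(1+\delta/4)k$. From now on, $s$ is the intermediate value at which $\hat z$ satisfies (i). For this value,

$$
1\le VP\le Kk^{10},\qquad s=k+O(1),\qquad h=k+O(1). \tag{18}
$$

**Crossings at several times.** Let a bar denote an average over finitely many times, and let $0\le\lambda\le\theta$. For an inhibitory input, Jensen's inequality gives $\mathbb Ee^{\lambda w_j\bar z}\le\mathbb Ee^{\lambda w_jz}$. For an excitatory input, the function $e^{\lambda Jv}-\lambda^2J^2v^2/2$ is convex on $v\ge0$, so

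$$
\mathbb Ee^{\lambda J\bar z}\le\mathbb Ee^{\lambda Jz}-\tfrac12\lambda^2J^2(\mathbb Ez^2-\mathbb E\bar z^2).
$$

We take logarithms and sum over the inputs. Eq. (12) and the identity $C_EJ^2=\omega V$ give

$$
\log\mathbb Ee^{\lambda\bar R}\le\Lambda(\lambda)-\tfrac14\omega\lambda^2\,(1-V\mathbb E\bar z^2). \tag{19}
$$

The last factor is the average, over ordered pairs of times, of

$$
d(\tau)=1-V\mathbb Ez(0)z(\tau)=\tfrac12V\,\mathbb E(z(\tau)-z(0))^2,
$$

where $\tau$ is the difference of the two times. We have $1-e^{-v}\ge0.63v$ on $[0,1]$. Condition (ii) therefore gives $d(\tau)\ge l/(8m)$ whenever $|\tau|\ge l/m$ and $1\le l\le m$. By Eq. (9), the sampled times satisfy

$$
1-V\mathbb E\bar z_S^2\ge\frac n{32m}\qquad(|S|=n\ge2). \tag{20}
$$

The triangle inequality in $L^2$ gives $d(8\tau)\le64\,d(\tau)$. Hence also

$$
d(\tau)\ge\frac1{512m}\qquad\text{for }|\tau|\ge\frac1{8m}. \tag{21}
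$$

**Lemma 6.** *If $F$ is convex, $F(0)=0$ and $0\le F(v)\le e^{\theta v}$ for $v\ge0$, then*
$$\mathbb EF(\hat z)\le m\,\mathbb EF(y/m)+Pe^{-c\sqrt k}.$$

*Proof.* Apply Eq. (8) to $X=R-h$. The singletons contribute $m\,\mathbb EF(y/m)$. A set of size $n\ge2$ contributes at most $\mathbb Ee^{\lambda(\bar R_S-h)}$, for any $\lambda\in[\theta n/m,\theta]$. By Eqs. (19) and (20), this is at most
$$\exp\Big(\Lambda(\lambda)-\lambda h-\frac{\omega\lambda^2n}{128m}\Big).$$

If $n\le m/2$, take $\lambda=s$, so that $\Lambda(\lambda)-\lambda h=\log P$. If $n>m/2$, take $\lambda=\theta$. In this case Eqs. (15) and (18) give
$$\Lambda(\theta)-\theta h\le-\frac{k^2}2+\frac{\delta^2k^2}2+O(k)\le\log P+\frac{\omega k^2}{1024}\le\log P+\frac{\omega k^2n}{512m}.$$

In both cases the contribution is at most $P\exp(-\omega k^2n/(256m))$. There are at most $m^n$ sets of size $n$, and $k^2/m\sim\sqrt k$. Summing over $n\ge2$ proves the lemma. ∎

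**The map preserves $\mathcal K$.** The process $\hat z$ is stationary, continuous and nonnegative. It satisfies (i) by the choice of $h$.

*Condition (ii).* Let $|t|\ge1/(8m)$, and let $\bar R$ be the average of $R(0)$ and $R(t)$. Then $y(0)y(t)\le(\bar R-h)_+^2\le e^{s(\bar R-h)}$. Eqs. (18), (19) and (21) give $V\mathbb Ey(0)y(t)\le e^{-c\sqrt k}$.

For $|t|<1/(8m)$ we have $e^{-|\tau-t|}\le e^{-|\tau|+1/(4m)}e^{-|t|}$. Splitting the integral in Eq. (11) and using (i) for $\hat z$, we obtain

$$
V\mathbb E\hat z(0)\hat z(\tau)\le e^{-|\tau|+1/(4m)}+e^{-c\sqrt k}\le e^{-|\tau|}+\frac1{2m}.
$$

*Condition (iii).* Take $F(v)=(e^{\theta v}-e^{1/(2k)})_+$. By Eq. (16),

$$
\mathbb EF(y/m)\le\mathbb E\Big[e^{\theta y/m};\,y>\frac m{2k\theta}\Big]\le P\exp\Big(-\Big(s-\frac\theta m\Big)\frac m{2k\theta}\Big)\le Pe^{-c\sqrt k}.
$$

When $\theta v>1/k$ we have $e^{\theta v}\le3kF(v)$. Lemma 6 and Eq. (18) therefore imply

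$$
V\,\mathbb E\big[e^{\theta\hat z};\,\theta\hat z>1/k\big]\le1. \tag{22}
$$

On $[0,1/k]$ we have $\Psi_3(v)\le v^2/(4k)$. Thus $V\mathbb E\Psi_3(\theta\hat z)\le\theta^2/(4k)+1\le k$.

*Condition (iv).* The derivative of $\hat z$ is $y-\hat z$. Fix $t$ and put $X=k|y(t)-\hat z(t)|$. Eq. (16) and Jensen's inequality give $\mathbb EX^p\le K_pP$ for $p\ge1$. Let $q$ be the exponent conjugate to $\theta/\theta_1$, which depends only on $\delta$. By Young's inequality,

$$
X^2e^{\theta_1\hat z(0)}\le eX^2+X^{2q}+e^{\theta\hat z(0)}\mathbf 1_{\{\theta\hat z(0)>1/k\}} .
$$

Eqs. (18) and (22) give $V\mathbb E[X^2e^{\theta_1\hat z(0)}]\le Kk^{10}$. The Cauchy–Schwarz inequality in time then bounds the left-hand side of (iv) by $Kk^8\tau^2\le k^9\tau^2$.

**Existence of a fixed point.** We give $\mathcal K$ the topology of weak convergence on $C(\mathbb R)$, with locally uniform convergence of paths. The set is convex, because its constraints are linear in the law. It is tight by (i), (iv) and Kolmogorov's criterion. It is also closed: conditions (ii)–(iv) pass to limits by Fatou's lemma, and (i) does so by the uniform integrability that (iii) provides. Hence $\mathcal K$ is compact.

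To see that $\mathcal K$ is nonempty, take a unit-rate Poisson process $\Pi$ and set $\psi(t)=(1-4m\operatorname{dist}(t,\Pi))_+$. Then $\Pr(\psi>0)\le1/(2m)$ and $\mathbb E\psi^2\ge c/m$. Choose $z=a\psi$ so that (i) holds, which gives $a^2\le Km/V$.

- Condition (ii) follows from Cauchy–Schwarz for $|\tau|<1/(2m)$. At larger lags the two values are independent, and $V(\mathbb Ez)^2\le\Pr(\psi>0)$.
- The left-hand side of (iii) is at most $\theta^3a$, which tends to zero.
- The left-hand side of (iv) is at most $Km^3\tau^2$, because $\psi$ is $4m$-Lipschitz.

To prove continuity of the map, represent a convergent sequence in $\mathcal K$ by processes that converge almost surely. By (iii), the corresponding inputs satisfy $R_n(t)\to R(t)$ in $L^2$ for every $t$, with uniformly bounded norms. For any thresholds $h_n\to h$, dominated convergence gives

$$
\mathbb E\int_{-\infty}^Te^t|y_n(t)-y(t)|^2\,dt\to0\qquad\text{for every }T.
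$$

So $\hat z_n\to\hat z$ locally uniformly in probability, and in $L^2$ at time $0$. Applied to constant thresholds, this and strict monotonicity show that the normalizing thresholds converge. Applied to the normalizing thresholds, it shows that the map is continuous.

The Schauder–Tychonoff theorem now gives a law in $\mathcal K$ for which $\hat z$ has the same law as $z$.

**Recovering the network parameters.** At this fixed point, put $x=\sum_jw_jz_j=R-\beta\,\mathbb Ez$. Then $y=(x+\gamma')_+$, where $\gamma'=\beta\,\mathbb Ez-h$. We must check that $\gamma'>0$.

Lemma 6 with $F(v)=\theta^2v^2/2$, together with Eqs. (16) and (17), gives

$$
\frac1V=\mathbb Ez^2\le\frac{KP}{mk^2}\le\frac Km\,\mathbb Ey=\frac Km\,\mathbb Ez .
$$

Since $V\le\kappa\beta$, we obtain $\beta\,\mathbb Ez\ge cm$. As $h=k+O(1)$, it follows that

$$
\gamma'=\beta\,\mathbb Ez\,\big(1-O(k^{-1/2})\big)\ge cm .
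$$

Multiplying $x$ and $z$ by $\gamma/\gamma'$ therefore yields a solution of Eq. (2) with the prescribed $\gamma$.

Its mean rate is $\gamma\,\mathbb Ez/\gamma'$, and its autocovariance is $(\gamma/\gamma')^2V\operatorname{Cov}(z(0),z(\tau))$. For $\tau\ge0$ we have $z(\tau)\ge e^{-\tau}z(0)$. With (ii) and Eq. (10), this gives $V\operatorname{Cov}(z(0),z(\tau))=e^{-|\tau|}+O(1/m)$.

The three displayed estimates of the theorem follow. The probability of being active is at most $P\le Kk^{10}/V$. The Gaussian approximation follows from Eq. (14) at $s=0$ and the Berry–Esseen inequality.

**The currents are unbounded.** Suppose that $x(0)$ is bounded above. Then the variable $Y$ of Eq. (5), with $\lambda=1$, has a finite essential supremum $Y_*$. By independence,

$$
Y_*\ge\tfrac12JC_EY_*-2gJC_Ir .
$$

Since $JC_E\ge J^2C_E=\omega V\ge4$, this forces $Y_*\le8g(C_I/C_E)\,r$. Hence $z\le K\,\mathbb Ez$ almost surely. But (i) and Eq. (10) give $\mathbb Ez^2\ge2m(\mathbb Ez)^2$, a contradiction for large $k$.

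The solution is therefore a fluctuating state. Together with Theorem 1(b), this proves Theorem 2. ∎

### Dynamics in the presence of noise: proof of Theorem 3

The case $J>1$ is Theorem 1(a), so let $J_C\le J\le1$. We rescale the currents so that $\Delta_{ext}=1$. Constants may now also depend on the rescaled $\gamma$ and $A$.

In this section $k$ denotes $-\mu_*-\gamma$. Writing $G=M_1$, we have $k+\gamma=\beta G(k)$. Recall that $G(a)\asymp a^{-2}e^{-a^2/2}$ for $a\ge1$. Since $c\sqrt C\le\beta\le KC$, it follows that

$$
\beta\asymp k^3e^{k^2/2},\qquad k^2\asymp\log C .
$$

Let $\eta$ be a centred stationary Gaussian process with covariance $e^{-|t-s|}$.

**Lemma 7.** *Let $a:(-\infty,0]\to\mathbb R\cup\{+\infty\}$ be measurable and bounded below, and let $H=\int_{-\infty}^0e^t(\eta(t)-a(t))_+\,dt$. For $k$ larger than an absolute constant,*
$$\mathbb E\Psi(kH)\le Kk^{-1/2}\,\mathbb EH+e^{0.47k^2}\int_{-\infty}^0e^te^{-ka(t)}\,dt .$$

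*Proof.* Apply Eq. (8) with $m=\lceil k^{3/2}\rceil$. For a set $S$ of size $n$, write $\bar a=\bar a_S$ and
$$T_S=\mathbb E\Psi\big(k(n/m)(\bar\eta_S-\bar a)_+\big).$$
Sets with $\bar a=\infty$ contribute nothing. For the others, and any $\lambda\ge kn/m$,
$$T_S\le\exp\big(\tfrac12\lambda^2\operatorname{Var}\bar\eta_S-\lambda\bar a\big).$$
By Eq. (9), $\operatorname{Var}\bar\eta_S\le1-n/(7m)$ when $n\ge2$. There are four cases.

1. If $n>m/2$, the choice $\lambda=k$ gives $T_S\le e^{13k^2/28-k\bar a}$.
2. If $n\le m/2$ and $\bar a<k/2$, the choice $\lambda=k/2$ gives $T_S\le e^{3k^2/8-k\bar a}$.
3. If $2\le n\le m/2$ and $\bar a\ge k/2$, the choice $\lambda=\bar a$ gives
$$T_S\le K\bar a^2e^{-\bar a^2n/(14m)}G(\bar a)\le Km\,e^{-k^2n/(112m)}\sum_iG(a(t_i)).$$
4. If $n=1$ and $\bar a\ge k/2$, put $\varepsilon=k/m$. Since $G(\bar a+v)\le e^{-\bar av}G(\bar a)$ for $v\ge0$,
$$T_S=\varepsilon^2\int_0^\infty e^{\varepsilon v}G(\bar a+v)\,dv\le Kkm^{-2}G(\bar a).$$

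The first two cases total at most $2^me^{13k^2/28}\sum_ie^{-ka(t_i)}$. The last two total at most $Kkm^{-2}\sum_iG(a(t_i))$. We integrate over $u$ using Eq. (7). The lemma follows because $\mathbb EH=\int e^tG(a(t))\,dt$, $13/28<0.47$ and $m=o(k^2)$. ∎

We now write $\xi(t)=e^{-t}(\mu_*+\zeta)+\eta(t)$ and define

$$
R(t)=\sum_jw_j(z_j(t)-\mathbb Ez(t)),\qquad h(t)=\beta\,\mathbb Ez(t)-e^{-t}\mu_*-\gamma,\qquad Q(t)=V\,\mathbb E\Psi(kz(t)).
$$

Then $\phi(x(t))=(\eta(t)-a(t))_+$, where $a(t)=h(t)-R(t)-e^{-t}\zeta$ is independent of $\eta$. Moreover,

$$
\dot h=-h-\gamma+\beta r,\qquad h(0)=k .
$$

Jensen's inequality gives $r\ge G(h+A)$. So $\dot h>0$ whenever $h<k-A$, and therefore $h\ge k-A$ at all times.

By Eq. (4), $\int_0^T\phi(x(t))\,dt$ is sub-Gaussian for every $T$. Hence $Q$ is finite and continuous, with $Q(0)=0$. Eq. (6) gives

$$
\mathbb Ee^{-ka(t)}\le e^{-kh(t)+Ak+Q(t)},\qquad r(t)\le e^{k^2/2-kh(t)+Ak+Q(t)}. \tag{23}
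$$

Consider an interval $[0,T]$ on which $Q\le k^2/100$. If $h\ge2k$, Eq. (23) gives $r<G(k)$ and hence $\dot h<0$. So on this interval $h\le2k$ and $\beta\,\mathbb Ez\le2k+\gamma$.

For $t\le T$, we apply Lemma 7 conditionally on $R$ and $\zeta$. We shift time by $t$ and set $a=+\infty$ before time $0$. Using $V\le\kappa\beta$ and Eq. (23), we obtain

$$
Q(t)\le Kk^{-1/2}(2k+\gamma)+\kappa\beta\,e^{0.47k^2-k^2+2Ak+0.01k^2}\le K\sqrt k .
$$

For large $k$ this is strictly below $k^2/100$. By continuity, $Q\le K\sqrt k$ for all time.

Eq. (23) now gives $r(t)\le e^{-k^2/2+O(k)}=\beta^{-1+o(1)}$. Finally, $\operatorname{Var}R(t)\le2Q(t)/k^2=O(k^{-3/2})$. ∎

### The Gaussian threshold: proof of Proposition 4

Eq. (3) implies $\ell>0$ and

$$
\frac{\beta^2}V=\frac{2\ell^2\,\Sigma(\ell)}{M_1(\ell)^2},\qquad\kappa J=\frac V\beta=\frac{M_1(\ell)}{2\ell\,\Sigma(\ell)}.
$$

The ratio $\beta^2/V$ is a fixed positive multiple of $C$, so the first identity forces $\ell\to\infty$. Let $\varphi$ be the standard Gaussian density. Then $M_n(\ell)\sim n!\,\varphi(\ell)\ell^{-n-1}$, and hence $\Sigma(\ell)\sim6\varphi(\ell)\ell^{-5}$.

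The first identity becomes $\beta^2/V\sim12\ell/\varphi(\ell)$, so $\ell^2\sim2\log C$. The second gives $\kappa J\sim\ell^2/12$. ∎
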